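# Checking the sparsity of a large covariance matrix with a sample size that does not depend on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A large $p\times p$ covariance or correlation matrix is often assumed to be close to a matrix with about $d$ nonzero elements per row. We ask how many observations are needed to check this. The quantity to be estimated is the share of the squared Frobenius norm that lies outside the $dp$ largest elements. For the correlation matrix of an arbitrary multivariate normal population and $d\ge2$, we show that the minimax mean absolute error from $n$ observations is of order $\min\{1,(d/(n\log d))^{1/2}\}$. The upper bound holds in every dimension, and the lower bound holds when $p\ge Cd^2$. No sparsity, signal strength or weak dependence condition is imposed. For covariance matrices with variances in $[1/2,1]$, normality can be replaced by a bound $\kappa\ge3$ on the kurtosis of all linear combinations, and the rate is then the same with $n/\kappa$ in place of $n$. Bounds on the individual coordinates alone do not suffice. When the nonzero elements are bounded away from zero, their number can also be estimated with a relative error that does not depend on $p$.

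**Keywords** Bounded kurtosis · Large correlation matrix · Large covariance matrix · Minimax rate · Polynomial approximation · Sparsity · U-statistics

## 1 Introduction

Sparsity is the standard assumption in estimating a covariance matrix with more variables than observations. Let $X_1,\dots,X_n$ be iid random vectors in $\mathbb R^p$ with mean $\mathbf 0$, covariance matrix $\Sigma=(\sigma_{ij})$ and correlation matrix $\Gamma=(\rho_{ij})$. For normal data with bounded variances and at most $d$ nonzero elements in each row of $\Sigma$, thresholding has squared Frobenius error $O_P(pd\log p/n)$; see Bickel and Levina (2008) and, for optimality, Cai and Zhou (2012). This guarantee presupposes sparsity, and it gives consistency only when $n\gg d\log p$.

Jiang and Loh (2012) and Jiang (2014) proposed to measure sparsity from the data, so that the assumption can be checked. Their parameter is the proportion $\omega$ of zeros among the off-diagonal elements. For normal data, Jiang (2014) obtained the mean absolute error $O\{(\log n/n)^{1/2}\vee p^{-1/2}\}$ under a weakly dependent prior that gives the nonzero correlations a bounded density. Two difficulties remain. First, a matrix with $d$ nonzero elements per row has $1-\omega\approx d/p$, which is far below this error when $p$ is large. Second, an arbitrarily small perturbation can change $\omega$ from nearly one to zero. Hence $\omega$ cannot be estimated without a further assumption on the very matrix that is being examined.

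We therefore estimate the distance to sparsity. For a nonzero matrix $M$ and a positive integer $s$, define

$$
\delta_s(M)=\frac{\min\{\|M-A\|_F^2:\ A\text{ has at most }s\text{ nonzero elements}\}}{\|M\|_F^2}.
\tag{1}
$$

This is the relative error of an ideal thresholding rule that knows $M$ and keeps $s$ elements. The choice $s=dp$ allows $d$ elements per row on average. Our main result is that, for normal data and all integers $n\ge1$, $d\ge2$ and $p\ge Cd^2$,

$$
\inf_{\hat\delta}\ \sup_{\Sigma}\ E|\hat\delta-\delta_{dp}(\Gamma)|\ \asymp\ 1\wedge\Big(\frac{d}{n\log d}\Big)^{1/2}.
\tag{2}
$$

The supremum is over all covariance matrices with positive diagonal, and the constants are absolute. The upper bound holds for every $p$.

Thus the sample size needed for a small error $\epsilon$ is of order $d/(\epsilon^2\log d)$, however large $p$ is. For fixed $\epsilon$ and large $d$, this is less than the number of elements retained in an average row. At such a sample size, a correlation of size $d^{-1/2}$ is smaller than its own standard error. We also obtain the sharp rate for non-normal populations with bounded kurtosis and variances in $[1/2,1]$.

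The closest work on covariance matrices concerns other functionals. Bai and Saranadasa (1996) gave a ratio-consistent estimator of $\|\Sigma\|_F^2$, and He et al. (2021) used U-statistics for the power sums $\sum\sigma_{ij}^k$ in hypothesis testing. Fan et al. (2015) estimated functionals of a sparse matrix by thresholding, with $n$ at least of order $\log p$, and pointed to relative error as a question for further study. Das and Dickhaus (2026) estimated the edge proportion of a Gaussian graphical model under weak dependence. We know of no earlier estimator of (1) that is valid for all covariance matrices when $n=o(\log p)$.

For vectors, Carpentier and Verzelen (2019) studied sparsity testing in the Gaussian sequence model. Chen et al. (2020) estimated the distance to sparsity of a regression vector from its power sums, with a dimension-free sample size. Their bounds are at least exponential in the sparsity and need a design with iid non-normal coordinates. For a normal design they proved that order $\log p$ observations are necessary, in contrast with (2).

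Gaining a logarithm by polynomial approximation is a known idea; see Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019), and also Valiant and Valiant (2011). Kong and Valiant (2017) used unbiased moment estimators for the spectrum of $\Sigma$. The obstacle in our problem is that the $p^2$ sample covariances may be arbitrarily dependent. We show that the effect of this dependence is controlled by $\|M\|_F^2$, the denominator of (1), and that enough averaging survives to gain the factor $\log d$.

Section 2 gives the assumptions and the basic variance bound. Section 3 constructs the estimator and states the upper and lower bounds. Section 4 returns to the number of nonzero elements. Proofs are collected in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, $\circ$ is the entrywise product, and $\langle A,B\rangle=\sum A_{ij}B_{ij}$.

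## 2 Estimating entrywise polynomials of the population matrix

### 2.1 Assumptions on the population

We work under either one of the following assumptions. Each specifies a target matrix $M=(\mu_{ij})$ and a constant $\kappa$.

**Assumption 1** The observations are $N_p(\mathbf 0,\Sigma)$ with $\sigma_{ii}>0$ for all $i$. The target is $M=\Gamma$, and we put $\kappa=8$.

**Assumption 2** The observations have mean $\mathbf 0$ and covariance matrix $\Sigma\ne0$ with $\max_i\sigma_{ii}\le1$. For a known $\kappa\ge1$,

$$
E(v^TX_1)^4\le\kappa\,(v^T\Sigma v)^2\qquad\text{for all }v\in\mathbb R^p.
$$

The target is $M=\Sigma$.

Singular matrices are allowed, and the variances are unknown. In both cases $|\mu_{ij}|\le1$. We write $F=\|M\|_F^2$. An unknown mean can be removed by using $(X_{2l-1}-X_{2l})/\sqrt2$, which changes $\kappa$ in Assumption 2 to $(\kappa+3)/2$.

### 2.2 Unbiased estimators and their variances

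We first convert the data into iid matrices $Q_1,Q_2,\dots$ with mean $M$. Under Assumption 2, take $Q_l=X_lX_l^T$. Under Assumption 1, each matrix uses seven observations. The first is

$$
Q_{1,ij}=\frac\pi2\cdot\frac{X_{1i}}{(X_{2i}^2+X_{3i}^2+X_{4i}^2)^{1/2}}\cdot\frac{X_{1j}}{(X_{5j}^2+X_{6j}^2+X_{7j}^2)^{1/2}} .
$$

The denominators are independent and $E\chi_3^{-1}=(2/\pi)^{1/2}$, so $EQ_1=\Gamma$ exactly.

Given $r$ such matrices and $1\le k\le r$, let

$$
U_k=\binom rk^{-1}\sum_{|S|=k}\ \sum_{i,j}\ \prod_{l\in S}Q_{l,ij},
$$

where $S$ ranges over subsets of $\{1,\dots,r\}$. For a polynomial $f(x)=\sum_{k=1}^r a_kx^k$, the statistic $\hat\Phi(f)=\sum_ka_kU_k$ is unbiased for $\Phi(f)=\sum_{i,j}f(\mu_{ij})$. Expanding each product around $\mu_{ij}$ gives

$$
\hat\Phi(f)-\Phi(f)=\sum_{m=1}^r\frac1{m!}\big\langle f^{(m)}[M],W_m\big\rangle,
\qquad
W_{m,ij}=\binom rm^{-1}\sum_{|S|=m}\prod_{l\in S}(Q_{l,ij}-\mu_{ij}).
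\tag{3}
$$

Here $f[M]$ is the matrix with elements $f(\mu_{ij})$. Terms belonging to different sets $S$ are uncorrelated.

**Proposition 1** *Suppose Assumption 1 or 2 holds, and let $\lambda_m=\kappa^{m/2}\binom rm^{-1/2}$ for $1\le m\le r$. Then*

(a) $\|\langle A,W_m\rangle\|_2\le\lambda_m\|A\|_FF^{1/2}$ *for every nonrandom $p\times p$ matrix $A$;*

(b) $\|W_{m,ij}\|_2\le\lambda_m$ *for all $i,j$;*

(c) $\|\sum_{i,j}W_{m,ij}\|_2\le\lambda_mF$ *for $m\ge2$.*

The dimension appears in none of these bounds. Part (c) controls the total noise from all $p^2$ elements, including the zeros.

## 3 An optimal estimator of the distance to sparsity

Let $z_1\ge z_2\ge\cdots$ be the numbers $\mu_{ij}^2$ in decreasing order, with $z_l=0$ for $l>p^2$. Put $T=\sum_{l\le s}z_l$, so that $\delta_s(M)=1-T/F$. We use the familiar identity

$$
T=\min_{y\ge0}\Big\{sy+\sum_{i,j}(\mu_{ij}^2-y)_+\Big\};
$$

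see for example Rockafellar and Uryasev (2000). The estimator replaces the summands by polynomials and minimizes over a grid.

### 3.1 The estimator and its error

Fix a smooth even function $\chi\ge0$ supported in $[-1/2,1/2]$ with $\int\chi^2=1$. Let $w$ be the probability density whose characteristic function is $\hat w=\chi*\chi$. It is an even Schwartz function, and $\hat w$ is nonnegative and supported in $[-1,1]$.

Form four batches of $r$ matrices $Q_l$, where $r=\lfloor n/28\rfloor$ under Assumption 1 and $r=\lfloor n/4\rfloor$ under Assumption 2. Put $b=(\kappa/r)^{1/2}$.

*Step 1.* Compute $\hat F=U_2$ from the first batch and set

$$
\hat d=3+\frac s{\hat F},\quad K=\frac{(\log\hat d)^{1/2}}{64b},\quad \varepsilon=\frac{\hat d^{1/2}}K,\quad \Delta=\frac\varepsilon{\hat d},\quad J=\lceil8/\varepsilon\rceil .
$$

If $r<2$, $\hat F\le0$ or $\varepsilon>1$, put $\hat\delta_s=0$ and stop.

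*Step 2.* Let $\varphi(z)=\Delta^{-1}\int_0^\Delta(z-y)_+\,dy$. For $1\le j\le J$, define

$$
v_j(x)=\frac{\varphi(x^2-j\Delta)}x,\qquad \tilde u_j(x)=\int v_j(x-z/K)\,w(z)\,dz,
$$

with $v_j(0)=0$. Let $u_j$ be the Taylor polynomial of $\tilde u_j$ at zero of degree $\lceil12K\rceil$, and put $f_j(x)=xu_j(x)$. The degree of $f_j$ is at most $r$, as shown in the Appendix.

*Step 3.* From each of the other three batches compute

$$
\hat T=\min_{1\le j\le J}\{sj\Delta+\hat\Phi(f_j)\}.
$$

Let $\tilde T$ be the median of the three values. The estimator $\hat\delta_s$ is the point of $[0,1]$ nearest to $1-\tilde T/\hat F$.

**Theorem 1** *Suppose Assumption 1 or 2 holds. For all positive integers $n,p,s$,*

$$
E|\hat\delta_s-\delta_s(M)|\le C\Big(\frac{\kappa\,d_*}{n\log d_*}\Big)^{1/2},\qquad d_*=3+\frac{s}{\|M\|_F^2}.
$$

The estimator does not need to know $d_*$. If $s=dp$ and the diagonal elements of $M$ are at least $1/2$, then $d_*\le3+4d$. For $d\ge2$ the bound is then $C\{\kappa d/(n\log d)\}^{1/2}$, which gives the upper bound in (2). By Markov's inequality, $C\kappa d/(\epsilon^2\log d)$ observations then suffice to test $\delta_{dp}\le\delta_0$ against $\delta_{dp}\ge\delta_0+\epsilon$ with error probabilities at most $1/10$, for any $\delta_0$.

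### 3.2 Lower bounds

**Theorem 2** *Let $n\ge1$, $d\ge2$ and $p\ge Cd^2$ be integers, and let $\hat\delta$ be any estimator.*

(i) *Over the populations satisfying Assumption 1,*

$$
\sup E|\hat\delta-\delta_{dp}(\Gamma)|\ge c\Big\{1\wedge\Big(\frac d{n\log d}\Big)^{1/2}\Big\}.
$$

(ii) *For $\kappa\ge3$, over the populations satisfying Assumption 2 with $\min_i\sigma_{ii}\ge1/2$,*

$$
\sup E|\hat\delta-\delta_{dp}(\Sigma)|\ge c\Big\{1\wedge\Big(\frac{\kappa d}{n\log d}\Big)^{1/2}\Big\}.
$$

Theorems 1 and 2 match in $n$, $d$ and $\kappa$. We do not determine the rate for $p<Cd^2$. Theorem 2 concerns estimation of the distance, and testing the exact hypothesis $\delta_{dp}=0$ may be easier.

Moment conditions in covariance estimation are often imposed one coordinate at a time. The next result shows that such conditions cannot replace Assumption 2.

**Proposition 2** *Let $p=4^k$, $1\le d\le p^{1/2}/2$ and $n\le k-1$. For every estimator $\hat\delta$ there is a mean zero distribution on $\{-1,1\}^p$ under which $E|\hat\delta-\delta_{dp}(\Sigma)|\ge1/16$.*

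### 3.3 Computation

The usual recursion for elementary symmetric polynomials gives $U_1,\dots,U_D$ in $O(p^2rD)$ operations. Alternatively, each $Q_l$ has rank one, so the sum over $(i,j)$ in $U_k$ factors into two sums over a single index. This gives $U_1,\dots,U_D$ in $O\{p\sum_{k\le D}\binom rk\}$ operations. For fixed $n$ the cost is therefore linear in $p$, although the constant grows quickly with the degree. The numerical constants in Step 1 were chosen for the proof, and we have not tuned them by simulation.

## 4 Estimating the number of nonzero elements

Let $N$ be the number of nonzero elements of $M$, including the diagonal. For $0<\tau\le1$, let $N_\tau$ be the number of elements with $0<|\mu_{ij}|<\tau$. We now use a single batch, so $r=\lfloor n/7\rfloor$ under Assumption 1 and $r=n$ under Assumption 2.

Put $D=\lfloor r/\kappa\rfloor$. For $|x|<2$, let $\bar\zeta$ be the average of $D$ iid variables with values $\pm2$ and mean $x$. Then $g(x)=P_x(|\bar\zeta|>\tau/2)$ is an even polynomial of degree at most $D$. Define $\hat N=\hat\Phi(g-g(0))$.

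**Theorem 3** *Suppose Assumption 1 or 2 holds and $r\ge\kappa$. For every $p$ and $0<\tau\le1$,*

$$
\|\hat N-N\|_2\le8N\exp\{-r\tau^2/(128\kappa)\}+2N_\tau .
$$

If $N_\tau=0$, then $C\kappa\tau^{-2}\log(2/\epsilon)$ observations give relative error $\epsilon\in(0,1)$, whether $N$ is of order $p$ or of order $p^2$.

The theorem also applies in the Bayesian setting of Jiang (2014). Let $\omega_p=1-(N-p)/\{p(p-1)\}$ be the realized proportion of off-diagonal zeros, and define $\hat\omega$ by substituting $\hat N$ for $N$.

**Corollary 1** *Suppose $\Gamma$ is random and Assumption 1 holds conditionally. Suppose each off-diagonal $\rho_{ij}$ is zero with probability $\omega$ and otherwise has a density bounded by $G$. Take $\tau=8(\kappa\log r/r)^{1/2}$. For $n\ge C$ and all $p\ge2$,*

$$
E|\hat\omega-\omega_p|\le C(1+G)(1-\omega)\Big(\frac{\log n}n\Big)^{1/2}+\frac C{p\,n^{1/2}} .
$$

The leading term of Jiang's bound is thus multiplied by $1-\omega$, so the result remains informative for sparse matrices. Jiang's term $p^{-1/2}$ bounds $\omega_p-\omega$. It does not arise here because the target is the realized proportion, and for the same reason no mixing condition on the prior is needed.

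## 5 Appendix: Technical details

*Proof of Proposition 1* The variable $\langle A,W_m\rangle$ is an average of $\binom rm$ uncorrelated copies of

$$
\prod_{l=1}^m(I-E_l)\,\langle A,Q_1\circ\cdots\circ Q_m\rangle,
$$

where $E_l$ integrates out $Q_l$. The product of operators is an orthogonal projection. It is therefore enough to prove the three bounds with $Q_1\circ\cdots\circ Q_m$ in place of $W_m$ and $\kappa^{m/2}$ in place of $\lambda_m$.

Under Assumption 2, this matrix is $Y_mY_m^T$ with $Y_m=X_1\circ\cdots\circ X_m$. Write $\Sigma_m=\Sigma^{\circ m}$. We claim that

$$
\|Y_m^TBY_m\|_2\le\kappa^{m/2}\langle B,\Sigma_m\rangle\qquad\text{for every positive semidefinite }B.
\tag{4}
$$

The argument is the usual tensorization of moment inequalities, as in Bonami (1970). By the triangle inequality it suffices to treat $B=vv^T$. For $m=1$ this is Assumption 2. For $m>1$, let $B'=\operatorname{diag}(v)\,\Sigma\operatorname{diag}(v)$, which is positive semidefinite. Conditioning on $Y_{m-1}$ and using induction gives

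$$
E(v^TY_m)^4\le\kappa E(Y_{m-1}^TB'Y_{m-1})^2\le\kappa^m\langle B',\Sigma_{m-1}\rangle^2=\kappa^m(v^T\Sigma_mv)^2 .
$$

This proves (4).

For (a), we may take $A$ symmetric. Write $A=A_+-A_-$ for its spectral decomposition into positive and negative parts. By (4),

$$
\|Y_m^TAY_m\|_2\le\kappa^{m/2}\langle A_++A_-,\Sigma_m\rangle\le\kappa^{m/2}\|A\|_F\|\Sigma_m\|_F\le\kappa^{m/2}\|A\|_FF^{1/2}.
$$

Part (b) follows from $E(X_{1i}X_{1j})^2\le\kappa$. Part (c) is (4) with $B=\mathbf 1\mathbf 1^T$, since $\sum\sigma_{ij}^m\le F$ for $m\ge2$.

Under Assumption 1, the $(i,j)$ element of $Q_1\circ\cdots\circ Q_m$ is $Y_iY_jh_ih_j'$. Here $Y$ is an entrywise product of $m$ independent $N_p(\mathbf 0,\Gamma)$ vectors, and $Y,h,h'$ are independent. Since $E\chi_3^{-2}=1$, we have $Eh_i^2=Eh_i'^2=(\pi/2)^m$. The bounds just proved apply to $Y$ with constant $3$. Conditioning on $h,h'$ gives

$$
E\langle A,Q_1\circ\cdots\circ Q_m\rangle^2\le3^mF\,E\|A\circ hh'^T\|_F^2=(3\pi^2/4)^m\|A\|_F^2F .
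$$

Similarly, $E(Y_iY_jh_ih_j')^2\le(3\pi^2/4)^m$. For $m\ge2$, the conditional Cauchy–Schwarz inequality and (4) give

$$
E\{(h^TY)(h'^TY)\}^2\le3^m\{E\,h^T\Gamma^{\circ m}h\}^2\le(3\pi^2/4)^mF^2 .
$$

Since $3\pi^2/4<8$, the proof is complete. □

The next lemma treats all $J$ polynomials together, which avoids a loss from the size of the grid. Write $v=(v_1,\dots,v_J)$, define $\tilde u$, $u$ and $f$ in the same way, and let $|\cdot|$ be the Euclidean norm.

**Lemma 1** *Suppose $\hat d\ge3$ and $\varepsilon\le1$. For $|x|\le1$,*

$$
|u(x)-v(x)|\le C\varepsilon|x|,\qquad|u'(x)-v'(x)|\le C,\qquad|u^{(m)}(x)|\le C(13K)^{m-1}\quad(m\ge1).
$$

*The last bound is asserted for $m=1$ only at $x=0$.*

*Proof* We have $K\ge1$, $\Delta^{-1}=K\hat d^{1/2}$, $(K^2\Delta)^{-1}=\varepsilon$ and $(J+1)\Delta\le10/\hat d$. The function $v$ is odd, vanishes near zero, and has a continuous, piecewise smooth derivative. With $\varphi$ and its derivatives evaluated at $x^2-j\Delta$,

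$$
v_j''(x)=4x\varphi''-\frac2x\Big(\varphi'-\frac\varphi{x^2}\Big)\qquad\text{almost everywhere}.
$$

The first term is nonzero for at most one $j$, and only if $x^2\le10/\hat d$. Its absolute value is at most $4|x|/\Delta$. The second term is at most $2/|x|$ in absolute value and is nonzero for at most $x^2/\Delta$ indices. Its Euclidean norm is thus at most $2\Delta^{-1/2}$, and it vanishes when $x^2\le\Delta$. Consequently

$$
|v''(x)|\le6\Delta^{-1}\min\{|x|,(10/\hat d)^{1/2}\}\le\min\{6|x|/\Delta,\ 19K\}.
\tag{5}
$$

From (5) we get $|\tilde u'-v'|\le C$ everywhere, and $|\tilde u'(x)-v'(x)|\le C\varepsilon$ for $|x|\le1/K$. A second order Taylor expansion and the symmetry of $w$ give $|\tilde u(x)-v(x)|\le C\varepsilon(|x|+1/K)$. As $\tilde u(0)=v(0)=0$, these bounds imply $|\tilde u(x)-v(x)|\le C\varepsilon|x|$ for all $x$.

Bernstein's inequality states that $\int|h'|\le\int|h|$ for an integrable $h$ whose Fourier transform is supported in $[-1,1]$; see Chap. 11 of Boas (1954). Hence $\int|w^{(k)}|\le1$ for all $k$. Placing two derivatives on $v$ and the others on $w$, we obtain $|\tilde u^{(m)}|\le19K^{m-1}$ for $m\ge2$. In particular, $\tilde u$ equals its Taylor series.

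Let $D=\lceil12K\rceil\le13K$. For $|x|\le1$ and $m\le D$,

$$
|\tilde u^{(m)}(x)-u^{(m)}(x)|\le19\,m!\sum_{k>D}\binom km\frac{K^k}{k!}\le19D^m\sum_{k>D}\Big(\frac{2eK}k\Big)^k\le19(13K)^m2^{-D}.
$$

Use $2^{-D}\le K^{-2}$. For $m=1$ the difference is at most $C/K\le C\varepsilon$, and integration gives $|\tilde u(x)-u(x)|\le C\varepsilon|x|$. For $m\ge2$ it is at most $C(13K)^{m-1}$. Finally, $v'(0)=0$, and $u^{(m)}=0$ for $m>D$. The lemma follows. □

*Proof of Theorem 1* We may assume $r\ge2$ and $b\le1$, since otherwise the bound is trivial. We have $\lambda_1=b$ and

$$
\lambda_m\le b^mm^{m/2}\le(e^{1/2}b)^m(m!)^{1/2}.
\tag{6}
$$

By (3) and Proposition 1, $\|\hat F-F\|_2\le2\lambda_1F+\lambda_2F\le4bF$. Thus $F/2\le\hat F\le2F$ except with probability at most $64b^2$. We condition on a first batch for which these inequalities hold. Then $d_*/2\le\hat d\le2d_*$, and

$$
\varepsilon=64b(\hat d/\log\hat d)^{1/2}\asymp\{\kappa d_*/(n\log d_*)\}^{1/2}.
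$$

If $\varepsilon>1$, the loss is at most $\varepsilon$. Assume therefore that $\varepsilon\le1$. Since $\log\hat d\le\hat d^{1/2}\le K$, we have

$$
r\ge b^{-2}=64^2K^2/\log\hat d\ge14K\ge\deg f_j,\qquad 64\,b\,\hat d^{1/4}\le\varepsilon .
\tag{7}
$$

*Reduction to a linear error.* Put $\bar f_j(x)=xv_j(x)=\varphi(x^2-j\Delta)$ and $\Lambda_j=\langle\bar f_j'[M],W_1\rangle$. We first show that

$$
\hat\Phi(f_j)=\sum_l\varphi(z_l-j\Delta)+\Lambda_j+R_j,\qquad\big\|\max_j|R_j|\big\|_2\le C\varepsilon F .
\tag{8}
$$

By (3), $R_j$ consists of three parts. The first is the bias, which is at most $C\varepsilon F$ because $|f_j(x)-\bar f_j(x)|\le C\varepsilon x^2$.

The second is $\langle(f_j'-\bar f_j')[M],W_1\rangle$. Lemma 1 gives $|f'(x)-\bar f'(x)|\le C|x|$. By Proposition 1(a), the second moments of these terms sum over $j$ to at most $Cb^2F^2$.

The third part contains the orders $m\ge2$. From $f^{(m)}=xu^{(m)}+mu^{(m-1)}$ and Lemma 1,

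$$
|f^{(m)}(0)|\le Cm(13K)^{m-1},\qquad|f^{(m)}(x)-f^{(m)}(0)|\le Cm(13K)^{m-1}|x| .
$$

Apply Proposition 1(c) to the constant $f_j^{(m)}(0)$ and Proposition 1(a) to the rest. This gives

$$
\Big\{\sum_jE\langle f_j^{(m)}[M],W_m\rangle^2\Big\}^{1/2}\le Cm(13K)^{m-1}\lambda_mF .
$$

Divide by $m!$ and sum over $m$. By (6) and $m\le2^{m-1}$, the result is at most

$$
CbF\sum_{k\ge0}\frac{\{13(2e)^{1/2}bK\}^k}{(k!)^{1/2}}\le CbF\exp(338e\,b^2K^2)\le CbF\hat d^{1/4}.
$$

Here we used $\sum_kx^k/(k!)^{1/2}\le\sqrt2\,e^{x^2}$, which follows from the Cauchy–Schwarz inequality. Together with (7), this proves (8).

*The noiseless minimum.* For $y>0$, let $H(y)=sy+\sum_l\varphi(z_l-y)$. Put $\gamma=d_*F\Delta$. Then $s\Delta\le\gamma$ and $\varepsilon F/2\le\gamma\le2\varepsilon F$. Since $(z-\Delta)_+\le\varphi(z)\le z_+$, we have

$$
H(y)\ge T-\gamma\ \text{ for all }y>0,\qquad H(y)\le T+\gamma\ \text{ for }z_s\le y\le z_s+\Delta .
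$$

Also $z_s\le1\wedge(F/s)\le4/d_*\le J\Delta$. Some grid point $j^*\Delta$ therefore lies in $[z_s,z_s+\Delta]$, and

$$
\hat T\le T+\gamma+\Lambda_{j^*}+R_{j^*}.
\tag{9}
$$

Since $|\bar f_j'(x)|\le2|x|$, Proposition 1(a) gives $\|\Lambda_j\|_2\le2bF\le\gamma$ for every $j$.

To bound $\hat T$ from below, let $l_0=\lceil2d_*F\rceil$. As $d_*F=3F+s\ge1$, we have $s+d_*F\le l_0\le3d_*F$. We divide the grid at $z_{l_0}$.

*Grid points with $j\Delta\ge z_{l_0}$.* Let $\xi_l=2\mu_{ik}W_{1,ik}$, where $(i,k)$ is the position of $z_l$, and let $\xi_l=0$ for $l>p^2$. Write $S_k=\sum_{l\le k}\xi_l$. For the present indices $j$,

$$
\Lambda_j=\sum_{l\le l_0}\varphi'(z_l-j\Delta)\,\xi_l .
$$

The weights lie in $[0,1]$ and are nonincreasing in $l$. Summation by parts gives $|\Lambda_j|\le S^*:=\max_{k\le l_0}|S_k|$.

Proposition 1 gives $\|S_k\|_2\le2bF$ and $\|\xi_l\|_2\le2bz_l^{1/2}$. Moreover, $\sum_{l\le l_0}z_l^{1/2}\le(l_0F)^{1/2}\le(3d_*)^{1/2}F$. Group the indices $k\le l_0$ according to the integer part of $F^{-1}\sum_{l\le k}z_l^{1/2}$. There are at most $1+(3d_*)^{1/2}$ groups. Each is an interval $[k_0,k_1]$ with $\sum_{k_0<l\le k_1}z_l^{1/2}<F$. On such an interval, the maximum of $|S_k|$ is at most $|S_{k_0}|+\sum_{k_0<l\le k_1}|\xi_l|$, whose $L^2$ norm is at most $4bF$. Hence

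$$
\|S^*\|_2\le4bF\{1+(3d_*)^{1/2}\}^{1/2}\le C\varepsilon F .
\tag{10}
$$

*Grid points with $j\Delta<z_{l_0}$.* If there are any, let $j_0$ be the largest such index. For $y\le(j_0-1)\Delta$ we have $H'(y)\le s-l_0\le-d_*F$. It follows that

$$
H((j_0-k)\Delta)\ge T+(k-2)\gamma,\qquad0\le k<j_0 .
$$

By Chebyshev's inequality, for $x\ge1$,

$$
P\{\Lambda_{j_0-k}<-(x+k)\gamma\text{ for some }k\}\le\sum_{k\ge0}(x+k)^{-2}\le2/x .
$$

Outside this event, $H(j\Delta)+\Lambda_j\ge T-(x+2)\gamma$ for all $j\le j_0$.

Combining this with (8), (9) and (10) gives $P(|\hat T-T|>x\varepsilon F)\le C/x$ for all $x>0$. For the median of three independent copies the bound becomes $C/x^2$, so $E|\tilde T-T|\le C\varepsilon F$ conditionally on the first batch. Finally, as $T\le F$ and $\hat F\ge F/2$,

$$
|\hat\delta_s-\delta_s(M)|\le2(|\tilde T-T|+|\hat F-F|)/F .
$$

Taking expectations and adding the exceptional probability $64b^2$ completes the proof. □

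For the lower bound we use two densities whose characteristic functions agree near zero, a device familiar from deconvolution (Fan 1991). Define

$$
w_\nu(z)=w(z)\{1+(-1)^\nu\cos2z\},\qquad\nu=0,1,
$$

and let $E_\nu$ denote expectation when $V$ has density $w_\nu$.

**Lemma 2** *The functions $w_0,w_1$ are symmetric probability densities with the same finite moments, and $c_1:=E_1|V|-E_0|V|>0$. Their convolutions with $N(0,\beta^2)$ are at total variation distance at most $Ce^{-\beta^2/4}$.*

*Proof* We have $\hat w_\nu(\xi)=\hat w(\xi)+(-1)^\nu\{\hat w(\xi-2)+\hat w(\xi+2)\}/2$. Both transforms equal $\hat w$ on $[-1,1]$, which proves the first claim. Their difference $\hat w_0-\hat w_1$ is nonnegative, nonzero, and supported in $1\le|\xi|\le3$. The identity $|z|=\pi^{-1}\int(1-\cos\xi z)\xi^{-2}d\xi$ now gives $c_1>0$.

Let $h$ be the difference of the two convolutions. By the Cauchy–Schwarz inequality and Plancherel's theorem,

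$$
\int|h|\le C\Big\{\int(|\hat h|^2+|\hat h'|^2)\Big\}^{1/2}\le C(1+\beta^2)e^{-\beta^2/2}\le Ce^{-\beta^2/4}.\qquad\square
$$

*Proof of Theorem 2* We put independent priors on the elements of a Cholesky factor, in the spirit of Model 5.3 of Jiang (2014). We then replicate variables, as in the lower bound of Fan et al. (2015).

Let $q_0\ge16$ be a large absolute integer, to be fixed below. The constants in the estimates do not depend on $q_0$ until it is fixed. Choose a prime $q\in[q_0d,2q_0d]$. We require $p\ge8q_0^3d^2$, so that $dp\ge q^3$. Put $\pi_0=1$ in part (i) and $\pi_0=3/\kappa$ in part (ii). Set

$$
n'=n\pi_0+\log q,\qquad t^2=\frac1{8q},\qquad\eta^2=\eta_0^2\wedge\frac q{48\,n'\log q}.
$$

Here $\eta_0\in(0,1]$ is an absolute constant with $\eta_0^2EV^2\le1$ and $\eta_0EV^2\le c_1/2$.

*Construction.* Consider the $q^2$ points $P$ and the $q^2$ nonvertical lines $L$ of the plane $\mathbb F_q^2$. Each line contains $q$ points, each point lies on $q$ lines, and two lines share at most one point. Fix a set $\mathcal R$ of $\lfloor q^3/32\rfloor$ of the $q^3$ incident pairs $(L,P)$. Under hypothesis $\nu$, let

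$$
\theta_{LP}=t(1+\eta V_{LP})\ \text{ on }\mathcal R,\qquad\theta_{LP}=t\ \text{ on the other incident pairs},
$$

where the $V_{LP}$ are iid with density $w_\nu$. Put $A_L=\sum_{P\in L}\theta_{LP}^2$ and $B_P=\sum_{L\ni P}\theta_{LP}^2$. Their means $\alpha_L$ and $\beta_P$ do not depend on $\nu$ and are at most $1/4$.

With independent standard normal variables $Z_P$ and $e_L$, define

$$
Y_L=\sum_{P\in L}\theta_{LP}Z_P+(1-\alpha_L)^{1/2}e_L .
$$

Let $a=\lceil(dp/q^3)^{1/2}\rceil$, so that $dp\le a^2q^3\le4dp$ and $2aq^2\le p$. List each $Z_P$ and each $Y_L$ exactly $a$ times, and fill the remaining coordinates with independent standard normal variables. Denote the covariance matrix of this vector by $\Sigma_\theta$.

An observation is this vector multiplied by $\{4/(5\pi_0)\}^{1/2}I$, where $I$ is an independent Bernoulli variable with mean $\pi_0$. Its covariance matrix is $\tfrac45\Sigma_\theta$, and every nondegenerate linear combination has kurtosis $3/\pi_0$. It is normal when $\pi_0=1$.

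*A likely event.* Let $\mathcal G_\nu$ be the event on which

$$
\max|V_{LP}|\le q^{1/8},\qquad\max_{L,P}\{|A_L-\alpha_L|\vee|B_P-\beta_P|\}\le\eta q^{-1/4},
$$

and $\sum(\theta_{LP}^2-t^2)_+$ is within $\eta q$ of its mean under $\nu$.

Each of the three requirements fails with probability at most $C/q$. For the first, use the 32nd moment of $V$. For the second, the Marcinkiewicz–Zygmund inequality bounds the $L^{12}$ norm of each deviation by $C\eta q^{-1/2}$, and there are $2q^2$ deviations. For the third, the variance is at most $Cq^3t^4\eta^2\le Cq\eta^2$.

For large $q_0$, on $\mathcal G_\nu$ all diagonal elements of $\Sigma_\theta$ lie in $[3/4,5/4]$. The observations then belong to the class in the theorem. Also $\theta_{LP}^2\le t$ on this event. The covariance of $Y_L$ and $Y_{L'}$ for $L\ne L'$ is zero or a single product $\theta_{LP}\theta_{L'P}$, so it is at most $t$ in absolute value.

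*Separation of the targets.* Let $T$ and $F$ refer to $\Sigma_\theta$ with $s=dp$, and work on $\mathcal G_\nu$. The number of elements exceeding $t$ in absolute value is at most

$$
p+2a^2q^2+2a^2|\mathcal R|\le p+8dp/q+dp/4\le dp .
$$

The number equal to $t$ is at least $2a^2(q^3-|\mathcal R|)\ge dp$. Hence $z_s=t^2$, and $T=dp\,t^2+\sum_{i,j}(\Sigma_{\theta,ij}^2-t^2)_+$. For a nonrandom $T_*$ that does not depend on $\nu$, we obtain

$$
T=T_*+a^2\Big\{\sum_L(1+A_L-\alpha_L)^2+2\sum(\theta_{LP}^2-t^2)_+\Big\},
$$

$$
F=p-2aq^2+a^2\Big\{q^2+\sum_L(1+A_L-\alpha_L)^2+2\sum_LA_L+\sum_PB_P^2-\sum\theta_{LP}^4\Big\}.
$$

On $\mathcal G_\nu$ we have $\sum|\theta_{LP}^4-t^4|\le Cq^{3/2}\eta$. It follows that

$$
|T-T_\nu|+|F-F_*|\le Ca^2q^{7/4}\eta,
\tag{11}
$$

where

$$
T_\nu=T_*+a^2\Big\{q^2+2E_\nu\sum(\theta_{LP}^2-t^2)_+\Big\},
$$

$$
F_*=p-2aq^2+a^2\Big\{2q^2+2\sum\alpha_L+\sum\beta_P^2-q^3t^4\Big\}.
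$$

Since $p\le a^2q^3/d\le2q_0a^2q^2$, we have $0<F_*\le(2q_0+3)a^2q^2$.

Passing from $\Sigma_\theta$ to its correlation matrix multiplies each element of the replicated block by $1+O(\eta q^{-1/4})$ and leaves the other elements unchanged. That block has squared norm at most $Ca^2q^2$. Therefore (11) also holds for the correlation matrix.

On $\mathcal R$, the quantity $(\theta_{LP}^2-t^2)_+/t^2$ lies between $2\eta V_+$ and $2\eta V_++\eta^2V^2$. By Lemma 2 and the choice of $\eta_0$,

$$
T_1-T_0\ge a^2|\mathcal R|\,c_1t^2\eta\ge c\,a^2q^2\eta .
\tag{12}
$$

Let $\Omega=(T_1-T_0)/F_*$. As $T\le F$, we have $|T/F-T_\nu/F_*|\le(|T-T_\nu|+|F-F_*|)/F_*$. Comparing (11) and (12) shows that, for large $q_0$, the target lies within $\Omega/4$ of $1-T_\nu/F_*$ on $\mathcal G_\nu$. Moreover, $\Omega\ge c\eta/(2q_0+3)$.

*Closeness of the two mixtures.* Reveal all the Bernoulli variables $I_l$ and all the $Z_{lP}$, for $l=1,\dots,n$. This can only increase the total variation distance. Change the prior of the $V_{LP}$ from $w_0$ to $w_1$ one pair at a time.

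For a given pair, condition on the revealed variables and on all other coefficients. Their joint law is the same before and after the change. What remains is a normal regression with one unknown coefficient. Its sufficient statistic has law $N(V_{LP},\beta^2)$, where

$$
\beta^2=\frac{1-\alpha_L}{St^2\eta^2}\ge\frac{6q}{S\eta^2},\qquad S=\sum_{l=1}^nI_lZ_{lP}^2 .
$$

If $S=0$, the data carry no information on this coefficient. Since $Ee^{S/4}=\{1+\pi_0(\sqrt2-1)\}^n\le e^{n\pi_0/2}$, we have $P(S>16n')\le q^{-4}$. On the complementary event, $\beta^2\ge16\log q$. By Lemma 2, each change costs at most $Cq^{-4}$ in total variation. The two mixtures are therefore within $C/q$ of each other.

*Conclusion.* Given $\hat\delta$, choose the hypothesis whose value $1-T_\nu/F_*$ is nearer to it. Fix $q_0$ large enough for all the steps above and so that

$$
\sum_{\nu=0,1}P_\nu(\text{wrong choice},\ \mathcal G_\nu)\ge1-C/q\ge1/2 .
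$$

A wrong choice on $\mathcal G_\nu$ entails a loss of at least $\Omega/4$. The maximal risk is thus at least $\Omega/16\ge c\eta$. Finally, $n'\le2(n\pi_0\vee\log q)$, $q\ge\log^2q$ and $q/\log q\ge d/\log d$. Hence $\eta\ge c[1\wedge\{d/(n\pi_0\log d)\}^{1/2}]$, which proves both parts. □

*Proof of Proposition 2* Index the coordinates by $i\in\mathbb F_2^{2k}$. Let the $i$th coordinate of an observation be $\iota(-1)^{\langle i,\xi\rangle}$, where $\iota$ is a fair random sign independent of $\xi$. If $\xi$ is uniform on $\mathbb F_2^{2k}$, then $\Sigma$ is the identity and $\delta_{dp}=0$. If $\xi$ is uniform on a subspace $H$ of dimension $k$, then $\sigma_{ij}$ is the indicator of $i-j\in H^\perp$. In that case $\delta_{dp}=1-dp^{-1/2}\ge1/2$.

Choose $H$ uniformly at random. Under either hypothesis, $\xi_1,\dots,\xi_n$ are linearly independent with probability at least $1-2^{n-k}\ge1/2$. Given this event, they are uniform over the linearly independent $n$-tuples, by invariance under invertible linear maps. The total variation distance is therefore at most $1/2$. Any test errs with probability at least $1/4$ under one hypothesis. For the test that compares $\hat\delta$ with $1/4$, an error entails a loss of at least $1/4$. □

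*Proof of Theorem 3* Let $\alpha=1\wedge2e^{-D\tau^2/32}$. Hoeffding's inequality gives $g(0)\le\alpha$, and $1-g(x)\le\alpha$ for $\tau\le|x|\le1$. The bias of $\hat N$ is thus at most $2\alpha N+N_\tau$.

Let $\zeta_1,\dots,\zeta_D$ be the variables defining $g$, and put $\psi_l=(\zeta_l-x)/(4-x^2)$. Under $P_x$ these are independent and centered, with variance at most $1/3$ for $|x|\le1$. The likelihood ratio of $P_{x+y}$ to $P_x$ is $\prod_l(1+y\psi_l)$. Comparing coefficients of $y^m$ and using the Cauchy–Schwarz inequality, we get

$$
\frac{|g^{(m)}(x)|}{m!}\le[g(x)\{1-g(x)\}]^{1/2}\binom Dm^{1/2}3^{-m/2},\qquad m\ge1 .
$$

Also $\lambda_m^2\binom Dm\le(\kappa D/r)^m\le1$.

In (3), write $g^{(m)}[M]$ as $g^{(m)}(0)\mathbf 1\mathbf 1^T$ plus a matrix supported on the nonzero elements of $M$. The first part vanishes for $m=1$. For $m\ge2$, bound it by Proposition 1(c) and $F\le N$. Bound the second part by Proposition 1(b) and the triangle inequality. The $m$th term of (3) then has $L^2$ norm at most $3^{-m/2}(3\alpha^{1/2}N+N_\tau/2)$.

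These terms are uncorrelated and $\sum_{m\ge1}3^{-m}=1/2$. Adding the bias gives $\|\hat N-N\|_2\le5\alpha^{1/2}N+2N_\tau$. Since $D\ge r/(2\kappa)$, the theorem follows. □

*Proof of Corollary 1* For $n\ge C$ we have $\tau\le1$, and the exponential in Theorem 3 equals $r^{-1/2}$. Apply the theorem conditionally on the population. Then use $EN=p+(1-\omega)p(p-1)$ and $EN_\tau\le2G\tau(1-\omega)p(p-1)$, and divide by $p(p-1)$. □

## References

Bai, Z., Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 6, 311–329.

Bickel, P. J., Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics*, 36, 2577–2604.

Boas, R. P. (1954). *Entire functions*. New York: Academic Press.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 335–402.

Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

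Cai, T. T., Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40, 2389–2420.

Carpentier, A., Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, 47, 93–126.

Chen, X., De, A., Servedio, R. A. (2020). Testing noisy linear functions for sparsity. *Proceedings of the 52nd ACM Symposium on Theory of Computing*. arXiv:1911.00911.

Das, N., Dickhaus, T. (2026). Estimation of the complexity of a network under a Gaussian graphical model. arXiv:2602.21969.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1257–1272.

Fan, J., Rigollet, P., Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Annals of Statistics*, 43, 2706–2737.

He, Y., Xu, G., Wu, C., Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Annals of Statistics*, 49, 154–181.

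Jiang, B. (2014). An empirical estimator for the sparsity of a large covariance matrix under multivariate normal assumptions. *Annals of the Institute of Statistical Mathematics*, published online 6 March 2014.

Jiang, B., Loh, W. L. (2012). On the sparsity of signals in a random sample. *Biometrika*, 99, 915–928.

Kong, W., Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45, 2218–2247.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Rockafellar, R. T., Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2, 21–41.

Valiant, G., Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 685–694.

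Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 857–883.
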